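# The price of confidence in bandit-aided boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much the guarantee "with probability at least $1-\delta$" costs a booster that searches only one of $M$ subsets of base classifiers at a time. We assume $n$ binary examples, exact search within a subset, and an edge of at least $\rho$ in the union of the subsets. The final combining rule may come from any fixed family of at most $e^{\sqrt n}$ rules. Let $L=\ln n$ and $\lambda=\ln(1/\delta)$. For $0\le\delta\le M^{-M}$, $\rho$ below an absolute constant, and $n\ge(M/\rho)^{100}$, the optimal number of searches for reaching zero training error is

$$\Theta\left(\frac{L}{\rho^2}+\min\left\{\frac{\lambda}{\rho},\ \Big(\frac{ML\lambda^2}{\rho^2}\Big)^{1/3},\ \Big(\frac{M^2L^2\lambda}{\rho^2}\Big)^{1/3},\ \frac{ML}{\rho}\right\}\right).$$

The lower bound covers AdaBoost driven by any bandit algorithm or stateful policy that sees the features only through the base learner. The upper bound is attained by a new booster that is given $\rho$ and outputs a vote of cascades.

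## 1. Introduction

### 1.1. AdaBoost and the cost of base learning

Each iteration of AdaBoost looks for a base classifier $h$ with a large edge $\sum_iw_iy_ih(\mathbf x_i)$ and then re-weights the examples. If an edge of $\rho$ is always available, the training error vanishes after $O(L/\rho^2)$ iterations. When the base classifier set is split into $M$ subsets, this amounts to $O(ML/\rho^2)$ subset searches.

Busa-Fekete and Kégl (2010) let the adversarial bandit algorithm Exp3.P choose one subset per iteration. For two classes, they obtain zero training error with probability $1-\delta$ after

$$\max\big\{\log^2(M/\delta),\ O(M^2\log^2M/\rho^8),\ 4L/\rho^2\big\}$$

iterations. The bound diverges as $\delta\to0$, whereas full search never fails. We determine how much of the saving survives as the required confidence grows.

If one subset is a weak learner by itself, the question is easy. Given $\rho$, we discard each subset at its first failure, and $M+O(L/\rho^2)$ searches suffice with certainty. We therefore make the ordinary assumption that only the *union* is a weak learner. With exact search, the bandit approach still applies: the assumption, used at the average of the weightings in a run, gives one subset whose average edge is at least $\rho$.

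The main part of the answer is easiest to read for $\delta=n^{-sM}$ with $s\ge1$. Under the conditions in the abstract, the optimal number of searches is then

$$\Theta\Big(\ln n\cdot\big(\rho^{-2}+M\min\{s^{1/3}\rho^{-2/3},\ \rho^{-1}\}\big)\Big).$$

The term involving $M$ grows as the cube root of $\ln(1/\delta)$ until $\delta=n^{-M/\rho}$. Beyond that point, randomization saves at most a constant factor.

### 1.2. Motivation, related work

Boosting can be accelerated by using fewer examples per iteration, as in FilterBoost (Bradley and Schapire, 2008). It can also be accelerated by using fewer features, as in LazyBoost (Escudero et al., 2000) and bandit-aided boosting. We study the second kind of saving.

The closest complexity results come from convex optimization, because the best edge in a subset is a convex function of the weights.

- **Bounded error.** Minimizing the maximum of $M$ Lipschitz convex functions on a Euclidean ball takes $\tilde\Theta(M\varepsilon^{-2/3}+\varepsilon^{-2})$ randomized queries (Carmon et al., 2021; Asi et al., 2021). Carmon et al. (2024) extend the algorithmic approach to the simplex. Amplifying these methods by restarts multiplies their cost by $\ln(1/\delta)$.
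- **No error.** For an average of $M$ such functions, Woodworth and Srebro (2016) prove that deterministic methods with proximal oracles need $\Theta(M/\varepsilon)$ queries.

We know of no earlier result that describes the passage between the randomized and deterministic rates.

Our hard instance borrows hidden chains from these papers. In particular, Woodworth and Srebro introduced rounds in which the next link belongs to components that were not queried. The term $L/\rho^2$ and its proof by biased coins are due to Freund (1995). Our booster uses least-squares refitting as in orthogonal matching pursuit (Pati et al., 1993), early exits as in cascades (Viola and Jones, 2001), and weight doubling as in Clarkson (1995).

Section 2 gives the setup, Section 3 the booster, and Section 4 the hard partition. The proofs are in the appendices.

## 2. The formal setup

Let $D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$. Let $\mathcal H_1,\dots,\mathcal H_M$ be finite sets of $\pm1$-valued classifiers, which we also call *arms*. We assume $n\ge M\ge2$. Different arms may contain classifiers that agree on $D_n$.

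For a probability vector $\mathbf w$, the call $\mathrm{Base}(D_n,\mathbf w,\mathcal H_j)$ returns a classifier of maximum edge in $\mathcal H_j$. Ties are broken by a fixed order that is part of the instance. The instance is *$\rho$-weakly learnable* if, for every $\mathbf w$, some classifier in $\bigcup_j\mathcal H_j$ has edge at least $\rho$.

A *booster with budget $T$* knows $n,M,\rho,\delta$ and the labels. It makes $T$ adaptive, possibly randomized, calls and observes the predictions of the returned classifiers on $D_n$. It outputs $F(h^{(1)}(\cdot),\dots,h^{(T)}(\cdot))$, where $F$ belongs to a family $\mathcal F$ of Boolean functions fixed in advance. It *fails* if the output has nonzero training error.

We call the booster *admissible* if $\ln|\mathcal F|\le\sqrt n$. This excludes lookup tables that memorize the sample; see Alon et al. (2023) for the power of unrestricted rules. Weighted majority votes have $\ln|\mathcal F|=O(T^2)$, so they are admissible for all budgets in our lower bound.

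Throughout, $L=\ln n$, $\lambda=\max\{\ln(1/\delta),M\ln M\}$, and

$$\Psi=\begin{cases}\lambda/\rho&\text{if }\lambda\le\rho ML,\\ (ML\lambda^2/\rho^2)^{1/3}&\text{if }\rho ML<\lambda\le ML,\\ (M^2L^2\lambda/\rho^2)^{1/3}&\text{if }ML<\lambda\le ML/\rho,\\ ML/\rho&\text{if }\lambda>ML/\rho.\end{cases}$$

In each case, $\Psi$ is the smallest of the four expressions. For $\delta=0$ we set $\lambda=\infty$.

## 3. Accelerating boosting at high confidence

### 3.1. Re-weighting the points

The booster runs $B=\lfloor128L\rfloor+1$ *stages*. Each stage has a fixed distribution $\mu$ on the examples, which is uniform in the first stage. Put $\eta=\rho/16$.

A stage maintains a set $U$ of active examples, initially all of them, and a list $V$ of base classifiers, initially empty. Let $f\in\operatorname{span}V$ minimize $\sum_{i\in U}\mu_i(y_i-f(\mathbf x_i))^2$, and let $\bar f$ be $f$ clipped to $[-1,1]$. Define

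$$u_i=\mathbb I\{i\in U\}\big(1-y_if(\mathbf x_i)\big),\qquad \bar u_i=\mathbb I\{i\in U\}\big(1-y_i\bar f(\mathbf x_i)\big),\qquad \omega_i=\mu_i\bar u_i .$$

Norms and inner products are taken in $L^2(\mu)$. The *score* of a classifier is $e(h)=\sum_i\omega_iy_ih(\mathbf x_i)$.

To *search* an arm means to call Base with weights proportional to $\omega$. The search is a *hit* if the returned $h$ has $e(h)>\rho/8$, and a *miss* otherwise. A miss changes nothing. A hit triggers three steps.

1. Add $h$ to $V$ and refit $f$.
2. While the active examples with $|f(\mathbf x_i)|>1$ have $\mu$-mass above $\eta^2$, store $f$, remove those examples from $U$, and refit.
3. If $\sum_i\omega_i\le1/2$, end the stage.

The result of a stage is a cascade $g$. It returns the sign of the first stored function whose absolute value exceeds $1$. If there is none, it returns the final $\bar f$. The next stage uses weights proportional to $\mu_ie^{-\alpha y_ig(\mathbf x_i)}$, with $\alpha=\frac12\ln\frac97$. After $B$ stages the booster stops and returns the sign of the sum of the cascades.

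### 3.2. Reward definition

We credit a classifier with its *excess* $x_t(h)=e_t(h)-\rho/4$, where $e_t$ is the score just before search $t$. For a set $R$ of past times, the quantity

$$\max_{h\in\mathcal H_j}\sum_{t\in R}x_t(h)$$

can be computed by a single call with weights proportional to $\sum_{t\in R}\omega^{(t)}$. We call this an *audit*. It does not change the stage. Audits let us learn which arms are useful without relying on random estimates.

For a sufficiently large absolute constant $C$, put

$$P=\big\lceil C(L/\rho^2+\Psi)/M\big\rceil,\qquad \sigma^2=4B/P .$$

The booster makes at most $P$ passes. A pass is *calm* if no stage ends during it and $\|u\|^2$ decreases by at most $\sigma^2$. There are three modes. The cap $\kappa$ is used only in the analysis.

| Mode | Range | Counted passes | Threshold $S$ | Cap $\kappa$ |
|---|---|---|---|---|
| 1 | $\lambda\le\rho ML$ | all | $M$ | $1$ |
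| 2 | $\rho ML<\lambda\le ML$ | calm | $M\sigma$ | $\sigma$ |
| 3 | $\lambda>ML$ | calm | $\rho MP/(16B)$ | $M\sigma^2/(2S)$ |

```
SweepBoost(D_n, Base, H_1, ..., H_M, ρ, δ)
 1  c_j ← 1 and R_j ← ∅ for all j                ▷ arm weights and records
 2  for k ← 1 to P                               ▷ stop once B stages have ended
 3      for j ← 1 to M
 4          search H_j until a miss              ▷ sweep
 5      repeat M times
 6          draw j with probability c_j / Σ c
 7          search H_j once                      ▷ probe
 8      if the pass is counted then for j ← 1 to M
 9          add all M probe times to R_j
10          if max_{h ∈ H_j} Σ_{t ∈ R_j} x_t(h) ≥ S      ▷ audit
11              c_j ← 2 c_j and R_j ← ∅          ▷ the record is completed
12      if the mode is 3 and a stage ended in this pass
13          R_j ← ∅ for all j
```

### 3.3. Convergence of SweepBoost

**Theorem 1.** *Let $n\ge M\ge2$, $0<\rho\le1$ and $0\le\delta<1$. On every $\rho$-weakly learnable instance, SweepBoost makes $O(L/\rho^2+\Psi)$ calls and fails with probability at most $\delta$. If $\lambda>ML/\rho$, it succeeds whichever arms are probed, so it can be made deterministic. It is admissible when $\rho$ is below an absolute constant and $n\ge(M/\rho)^{100}$.*

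The cube root comes from orthogonality. Within a stage, the increments of $u$ are orthogonal. A classifier whose arm misses once per pass therefore cannot collect its excess in a few large bursts. It must be useful at many times, and random probes are unlikely to avoid them all.

## 4. A hard partition of the base classifier set

**Theorem 2.** *There are absolute constants $c_0,\rho_0>0$ with the following property. Let $M\ge2$, $0<\rho\le\rho_0$, $n\ge(M/\rho)^{100}$ and $0\le\delta\le M^{-M}$. Every admissible booster with budget at most $c_0(L/\rho^2+\Psi)$ fails with probability greater than $\delta$ on some $\rho$-weakly learnable instance. The arms of this instance are closed under negation.*

Theorems 1 and 2 together give the formula in the abstract.

In the hard instance, each example has a small signal about its label. In each round the signal is carried by a few arms, and the other arms show it only through noise. With a small but controlled probability, the booster never searches a current carrier.

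The construction uses integers $K,A\ge1$ and a real number $W$. Writing $\tau=K/W$, we require

$$1\le W\le\frac L{2000},\qquad 4\le\tau\le4^A,\qquad K\le\frac L\rho,\qquad \max\{36\rho\sqrt\tau,(36\rho\tau)^2\}\le\frac AM\le\frac18. \tag{1}$$

Put $\beta=\tau^{-1/2}$, $b=\max\{1,\sqrt{A\tau/M}\}$, $m=\lfloor M/4\rfloor$ and $T=Km$. Call $t\le T$ belongs to *round* $r(t)=\lceil t/m\rceil$.

### 4.1. The examples

Draw independent uniform sets $O_1,\dots,O_K$ of $2A$ arms each. These are the *owners* of the rounds, and they are shared by all examples.

Each example independently receives a uniform label $y$ and independent bits $\zeta_1,\dots,\zeta_K\in\{\pm1\}$ of mean $\beta$. Its state is a vector $Y\in\mathbb Z^M$ and a set $\mathcal C$ of $A$ *carriers*. Initially $Y=0$ and $\mathcal C=\{1,\dots,A\}$. Its *value* at arm $j$ is $Y_j+\beta\,\mathbb I\{j\in\mathcal C\}$. Until the example exits, round $r$ has two steps.

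1. **Toss.** If more than $M/32$ arms have $|Y_j|>b$, or some carrier has $|Y_j|>b+1$, toss a fair coin. On tails, set $Y\leftarrow0$. On heads, set $Y\leftarrow2Y$ and exit, which freezes all values.
2. **Move.** Let $\mathcal C'$ be the $A$ arms of $O_r$ with the smallest $|Y_j|$, breaking ties by index. Set
$$Y_j\leftarrow Y_j+\big(\mathbb I\{j\in\mathcal C\}-\mathbb I\{j\in\mathcal C'\}\big)\zeta_r\quad\text{for all }j,\qquad \mathcal C\leftarrow\mathcal C'.$$

Let $v_{j,r}$ be the value after round $r$. Let $\hat v_{j,r}$ be the value computed as if $j\notin\mathcal C'$ in that round; for an example that has exited, it is the frozen value. Then $\hat v_{j,r}$ does not depend on $O_r,\dots,O_K$, and it equals $v_{j,r}$ whenever $j\notin O_r$.

### 4.2. The arms

Put $Q=\lceil\sqrt n\rceil$ and $D=\lceil n^{2/3}\rceil$. For each $j$ and each $t\le T+Q$, define a classifier $h_{j,t}$ by randomized rounding, with an independent seed for each $j$, $t$ and example. Its margin $yh_{j,t}(\mathbf x)\in\{\pm1\}$ has mean

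$$\hat v_{j,r(t)}/(18b)\quad\text{if }t\le T,\qquad\qquad v_{j,K}/(18b)\quad\text{if }t>T.$$

An index $t$ is *available* to arm $j$ if $t>T$ or $j\notin O_{r(t)}$. The set $\mathcal H_j$ is the union, over available $t$, of the Hamming balls on $D_n$ around $h_{j,t}$ and $-h_{j,t}$ with radius

$$d_t=4D\max\{T+1-t,0\}.$$

Ties are broken by the smallest index of a ball containing the classifier, and then lexicographically. The shrinking radii keep an exact base learner from revealing later rounds.

## 5. Concluding remarks

Under the assumptions of Theorem 2, the cost of confidence is now known up to constants, from $\delta=M^{-M}$ down to certainty. Busa-Fekete and Kégl suggested replacing stateless bandits by Markov decision processes. Theorem 2 also limits such policies, since it allows them to remember every weighting and every returned classifier.

Three questions remain. We prove no matching lower bound for $\delta>M^{-M}$. Our lower bound covers plain weighted votes, but our upper bound uses cascades, and we do not know whether plain votes attain the whole curve. Finally, our hard arms are not decision stumps, for which better bounds may hold. Throughout we count calls to the base learner and make no claim about CPU time.

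## Appendix A. Proof of Theorem 1

Write $a_h=(y_ih(\mathbf x_i))_i$, so that $\|a_h\|=1$ and $e(h)=\langle a_h,\bar u\rangle$.

**Lemma 1.**

*(a) At every search, $\omega\ge0$, $\sum_i\omega_i>1/2$, and $|e(h)-\langle a_h,u\rangle|\le\eta$ for all $h$.*

*(b) Within a stage, increments of $u$ over disjoint time intervals are orthogonal. The squared norm of each increment equals the decrease of $\|u\|^2$. A hit with score $e$ decreases $\|u\|^2$ by at least $(e-\eta)^2$.*

*(c) After $B$ stages the training error is zero.*

*Proof.* (a) The first two claims follow from the definitions. A least-squares fit satisfies $\|f\,\mathbb I_U\|\le1$. At a search, the active examples with $|f|>1$ have mass at most $\eta^2$. By Cauchy–Schwarz, $\sum_i\mu_i|u_i-\bar u_i|\le\eta$.

(b) By the normal equations, $u$ is the orthogonal projection of the all-ones vector onto

$$\{z:\ z_i=0\text{ for }i\notin U,\ \ \langle z,a_h\rangle=0\text{ for }h\in V\}.$$

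These subspaces decrease during a stage, which proves the first two claims. A hit changes $\langle a_h,u\rangle$ from at least $e-\eta$ to $0$, which proves the third.

(c) Let $z_i=y_ig(\mathbf x_i)$ be the margins of the cascade. The quantity $\sum_{i\notin U}\mu_i(1-z_i)^2+\|u\|^2$ starts at $1$. Refitting does not increase it. Neither does removing an example, because clipping does not increase squared error. Hence $\|1-z\|^2\le1$ at the end of the stage, that is, $\langle z,1\rangle\ge\|z\|^2/2$.

Also $|z_i|\ge1-\bar u_i$ for every $i$, so $\|z\|\ge1-\sum_i\omega_i\ge1/2$. Thus $\langle z,1\rangle\ge1/8$. By convexity,

$$\sum_i\mu_ie^{-\alpha z_i}\le\cosh\alpha-\tfrac18\sinh\alpha=\sqrt{1-1/64}\le e^{-1/128}.$$

After $B$ stages the average exponential loss is below $1/n$. ∎

Since $\|u\|^2=1$ at the start of a stage, there are at most $256B/\rho^2$ hits in total. The number of calls is therefore at most $3MP+256B/\rho^2=O(L/\rho^2+\Psi)$.

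Call a run *unfinished* if it completes $P$ passes without completing $B$ stages. Only unfinished runs can fail. In modes 2 and 3 we have $\Psi\ge ML$. As $B\le130L$, a large $C$ ensures $P\ge4B$ in these modes.

**Lemma 2.** *(a) Let $h$ belong to any arm, and let $R$ be the set of probe times in the calm passes of one stage. Then $x_t(h)\le\sigma$ for $t\in R$, and*

$$\sum_{t\in R}\big(x_t(h)_+\big)^2\le M\sigma^2 .$$

*(b) An unfinished run has $P'\ge P/2$ counted passes. Some classifier $h^*$ has total excess at least $\rho MP'/4$ over their probe times.*

*Proof.* (a) In calm pass $k$, let $s_k$ be the time at which the arm of $h$ misses during the sweep. Let $t_k$ be the probe time of that pass that maximizes $x_t(h)$, and put $\Delta_k=u^{(t_k)}-u^{(s_k)}$. Since $e_{s_k}(h)\le\rho/8$, Lemma 1(a) gives

$$x_{t_k}(h)\le\langle a_h,\Delta_k\rangle+\rho/8+2\eta-\rho/4=\langle a_h,\Delta_k\rangle .$$

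The vectors $\Delta_k$ are orthogonal and have norm at most $\sigma$. Bessel's inequality gives $\sum_k\langle a_h,\Delta_k\rangle^2\le\sigma^2$. Each pass has $M$ probes, so both claims follow.

(b) In mode 1 all passes count. In the other modes, at most $B\le P/4$ passes contain the end of a stage, and at most $B/\sigma^2=P/4$ further passes are not calm.

The sum of the vectors $\omega^{(t)}$ over the counted probe times has mass at least $MP'/2$. Weak learnability, applied to this sum, gives a classifier with total score at least $\rho MP'/2$. Subtract $\rho/4$ for each probe. ∎

**The case $\lambda>ML/\rho$.** In an unfinished run, Lemma 2 and Cauchy–Schwarz give

$$\rho MP'/4\le\sqrt{MP'\cdot BM\sigma^2}.$$

Hence $P/2\le P'\le64B^2/(\rho^2P)$, so $P<12B/\rho$. This contradicts $P\ge CL/\rho$ for large $C$. The argument does not depend on which arms are probed.

**The case $\lambda\le ML/\rho$.** For large $C$ we have

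$$\rho MP\ge512\max\{2B/\rho,\ \lambda\kappa\}. \tag{2}$$

The first inequality follows from $MP\ge CL/\rho^2$. In the three modes, the second is equivalent to

$$MP\ge512\lambda/\rho,\qquad (MP)^3\ge2^{20}MB\lambda^2/\rho^2,\qquad (MP)^3\ge2^{14}M^2B^2\lambda/\rho^2,$$

respectively. Each follows from $MP\ge C\Psi$.

In mode 3 we also have $S\ge M\sigma$. This is equivalent to $P^3\ge1024B^3/\rho^2$, which follows from $\Psi\ge ML\rho^{-2/3}$. Thus, in every mode, one counted pass adds at most $S$ to the total excess of any classifier.

Put $\nu=\rho MP/(8S)$. In modes 1 and 2, $S=M\kappa$, and (2) gives $\nu\ge64\lambda/M\ge64\ln M$. In mode 3, $\nu=2B\ge64\ln M$.

Define the capped reward

$$r_j^{(t)}=\min\Big\{\kappa,\ \max_{h\in\mathcal H_j}x_t(h)_+\Big\}.$$

Let $j^{(t)}$ be the arm probed at time $t$, and let $p^{(t)}$ be its distribution. Summing over all probes, set

$$G=\sum_tr^{(t)}_{j^{(t)}},\qquad \bar G=\sum_t\sum_jp_j^{(t)}r_j^{(t)} .$$

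**Lemma 3.** *Every run has $G\le2B/\rho$. Every unfinished run has $\bar G\ge\rho MP/128$.*

*Proof.* A probe that returns excess $x>0$ is a hit. It decreases $\|u\|^2$ by at least $(x+3\rho/16)^2\ge3\rho x/4$. The total decrease over all stages is at most $B$, which bounds $G$.

Now consider an unfinished run. The records of the arm containing $h^*$ partition the counted probe times. The total excess of $h^*$ is at least $\nu S$. A completed record contributes at most $2S$ to it, and any other record contributes at most $S$. There is at most one other record in modes 1 and 2, and there are at most $B$ in mode 3. In all modes this number is at most $\nu/2$. The arm therefore completes at least $\nu/4$ records.

Next, every completed record $R$ of any arm $j$ satisfies

$$\sum_{t\in R}r_j^{(t)}\ge S/2. \tag{3}$$

In modes 1 and 2, the excess in a counted pass never exceeds $\kappa$, so (3) follows from the audit. In mode 3, the record lies within one stage. Apply $\min\{x,\kappa\}\ge x-x^2/(4\kappa)$ to the positive excesses of the classifier found by the audit. By Lemma 2(a), the sum is at least $S-M\sigma^2/(4\kappa)=S/2$.

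For a completed record $R$, let $p_R$ be the sampling probability of its arm in the pass that completes it. During the record, that arm's weight is constant and the total weight does not decrease. Its sampling probability is therefore at least $p_R$ throughout. Each pass multiplies the total weight by $1+\sum p_R$, where the sum is over the records completed in that pass. Hence

$$\sum_Rp_R\ge\ln\frac{2^{\nu/4}}M\ge\frac\nu8 .$$

Together with (3), this gives $\bar G\ge S\nu/16=\rho MP/128$. ∎

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying this conditionally at each probe gives $\mathbb E\exp((\bar G/2-G)/\kappa)\le1$. In an unfinished run, Lemma 3 and (2) give $\bar G/2-G\ge\lambda\kappa$. By Markov's inequality, such a run has probability at most $e^{-\lambda}\le\delta$.

**Admissibility.** Each cascade has at most $\eta^{-2}+1$ linear forms. Under the stated size conditions, the budget $T$ and the total number of forms are each at most $n^{1/30}$. So the rule has $d\le n^{1/15}$ real parameters.

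We use the standard fact that $k$ affine functions on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns. Apply it first to the comparisons of all forms with $\pm1$ on all $2^T$ inputs. Once these are fixed, the sum of the cascades at each input is affine in the parameters, and we apply it again. This gives $\ln|\mathcal F|=O(n^{1/10})\le\sqrt n$, and completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Taking $\rho_0$ small makes $n$ larger than any required absolute constant. We use this without further mention.

**Lemma 4.** *Let $0<\beta\le1/2$ and $W=\beta^2K\in[1,L/2000]$. Let $N:\{\pm1\}^K\to\mathbb Z_{\ge0}$ satisfy $N(-z)=N(z)$ and have mean at most $130W$ under the uniform distribution. Let $y$ be a uniform sign, and let $\zeta$ consist of $K$ further independent signs of mean $\beta$.*

*Suppose that an event $E$ has $\Pr(E\mid y,\zeta)=2^{-N(\zeta)}$. Suppose also that, given $y$, $\zeta$ and $E$, the law of a prediction $\hat y$ depends only on $y\zeta$. Then $\Pr(\hat y\ne y)\ge n^{-1/10}$.*

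*Proof.* The law of $\zeta$ is

$$\pi(z)=2^{-K}(1-\beta^2)^{K/2}\Big(\frac{1+\beta}{1-\beta}\Big)^{\sum_rz_r/2}.$$

The error probability is at least $\frac12\sum_z2^{-N(z)}\min\{\pi(z),\pi(-z)\}$. By the inequalities of Markov and Chebyshev, at least a quarter of all $z$ have both $N(z)\le260W$ and $|\sum_rz_r|\le2\sqrt K$. For these $z$, we have $\pi(\pm z)\ge2^{-K}e^{-W-4\sqrt W}$. The error is thus at least $\frac18\,2^{-260W}e^{-5W}\ge e^{-200W}\ge n^{-1/10}$. ∎

**The term $L/\rho^2$.** We include Freund's argument in the form that we need. Draw uniform labels and $Q=\lceil\sqrt n\rceil$ classifiers, each correct on each example independently with probability $1/2+\rho$. Let every arm consist of these classifiers and their negations. By Hoeffding's inequality, their uniform vote has margin at least $\rho$ on all examples, except with probability $ne^{-Q\rho^2/2}$. This implies $\rho$-weak learnability.

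Put $T_0=\lfloor L/(8000\rho^2)\rfloor$. Apply Lemma 4 with $K=T_0$, $\beta=2\rho$ and $N=0$. A fixed rule applied to a fixed $T_0$-tuple of classifiers has zero training error with probability at most $\exp(-n^{9/10})$. There are at most $(2Q)^{T_0}e^{\sqrt n}$ such pairs. Hence, on some weakly learnable instance, the booster cannot succeed with $T_0$ calls at all.

The main step is the following.

**Proposition 5.** *Under (1) and the size conditions of Theorem 2, every admissible booster with budget $T=K\lfloor M/4\rfloor$ fails with probability greater than $e^{-3AK}$ on some $\rho$-weakly learnable instance.*

*Proof.* We use the random instance of Section 4.

*Step 1: the values are bounded martingales.* After a toss step, an example that has not exited has $|Y_j|\le b+1$ at its carriers. By induction, after each move it has $|Y_j|\le b+3$ at carriers and $|Y_j|\le b+2$ elsewhere. Thus $|v_{j,r}|$ and $|\hat v_{j,r}|$ are at most $2b+7\le9b$. All rounding means lie in $[-1/2,1/2]$.

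Fix the owners. A toss preserves the expected value at every arm. A move changes the value at arm $j$ by

$$\big(\mathbb I\{j\in\mathcal C\}-\mathbb I\{j\in\mathcal C'\}\big)(\zeta_r-\beta),$$

which has conditional mean zero. So $(v_{j,r})_r$ is a martingale.

We always have $\sum_jY_j=0$, and hence $\sum_jv_{j,K}=\beta A$. Given the values, the uniform vote of the classifiers $h_{j,t}$ with $t>T$ has expected margin

$$\frac{\beta A}{18bM}=\frac1{18}\min\Big\{\frac{A}{M\sqrt\tau},\ \frac1\tau\sqrt{\frac AM}\Big\}\ge2\rho$$

on every example. The instance is therefore $\rho$-weakly learnable, except with probability $ne^{-Q\rho^2/2}$.

*Step 2: a simulated run.* Answer call $t$ using only balls of index at most $t$. Treat indices of the current round as available, and use the true availability for earlier rounds. The simulated calls in round $r$ then do not depend on $O_r,\dots,O_K$.

Pad the set of arms called in round $r$, in a fixed way, to a set $Z_r$ of exactly $m$ arms. Let $\mathcal E$ be the event that $O_r\cap Z_r=\emptyset$ for all $r$. Condition on the labels, bits, coins, seeds, the booster's randomness, and $O_1,\dots,O_{r-1}$. The probability that $O_r$ avoids $Z_r$ is then the constant

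$$\binom{M-m}{2A}\Big/\binom M{2A}\ge4^{-A},$$

where we used $m+2A\le M/2$. Thus $\Pr(\mathcal E)\ge4^{-AK}$. Because the avoidance probability is constant, conditioning also on $\mathcal E$ makes $O_r$ uniform among the $2A$-sets disjoint from $Z_r$.

*Step 3: there are few tosses.* For fixed owners, let $N(z)$ be the number of tosses when the bits are $z$ and every coin shows tails. Replacing $z$ by $-z$ negates $Y$ and preserves the carriers and tosses. In particular, $N(-z)=N(z)$.

Let $z$ be uniform and independent of everything else. A move increases $\sum_jY_j^2$ by at most $2A$ in expectation. A toss caused by the first condition decreases this sum by more than $b^2M/32$. The expected number of such tosses is at most $64AK/(b^2M)\le64W$.

A toss caused by the second condition requires that, just before the previous move, at least $A$ owners had $|Y_j|>b$. At that moment at most $M/32$ arms had this property. Given $\mathcal E$, the owners are drawn uniformly from at least $M/2$ arms. The probability is therefore at most $\binom{2A}A16^{-A}\le4^{-A}$ per round. The expected number of these tosses is at most $K4^{-A}\le W$.

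Call the owner sequence *tame* if the mean of $N$ over uniform $z$ is at most $130W$. By Markov's inequality,

$$\Pr(\mathcal E\text{ and tame})\ge\tfrac12\,4^{-AK}. \tag{4}$$

*Step 4: the simulated answers are exact.* Consider simulated call $t$, with weights $\mathbf w$ and an arm $j\notin O_{r(t)}$. Condition on all owners, the labels, the booster's randomness, the bits and coins through round $r(t)$, and the seeds of indices below $t$. This fixes $j$ and $\mathbf w$.

Fix a sign $s$. By Step 1, for each available $t'\ge t$, the classifier $sh_{j,t'}$ errs independently across examples, with probabilities

$$q_i=\tfrac12\big(1-s\,v_{j,r(t)}(i)/(18b)\big)\in[1/4,3/4].$$

These probabilities do not depend on $t'$.

Sort the examples by decreasing weight. Let $I$ be the shortest prefix with $\sum_{i\in I}q_i\ge d_t-2D$. It exists because $d_t\le n/4$, and it is nonempty because $d_t\ge4D$. Let $\theta$ be the smallest weight in $I$, and put $\varepsilon=\sum_{i\notin I}w_iq_i$. By Hoeffding's inequality, except with probability $4e^{-D^2/(2n)}$, the classifier $sh_{j,t'}$ has

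- between $d_t-3D$ and $d_t$ errors in $I$, and
- weighted error within $\theta D/2$ of $\varepsilon$ outside $I$.

Suppose this holds for every available $t'\ge t$. Correcting all errors of $sh_{j,t}$ in $I$ gives a member of its ball with weighted error at most $\varepsilon+\theta D/2$.

For $t'>t$ we have $d_{t'}\le d_t-4D$. A member of the ball around $sh_{j,t'}$ corrects $k_1$ errors in $I$ and $k_2$ errors outside $I$, where $k_1+k_2\le d_{t'}$. Its weighted error is at least

$$\theta(d_t-3D-k_1)+\varepsilon-\theta D/2-\theta k_2\ge\varepsilon+\theta D/2 .$$

So no later ball improves on the balls of index $t$, and ties favor earlier indices.

Take a union bound over $t$, $t'$ and $s$. Outside an event of probability $8T(T+Q)e^{-n^{1/3}/2}$, the event $\mathcal E$ implies that the real and simulated runs coincide.

*Step 5: the answers do not determine the labels.* Fix tame owners, a rule $F\in\mathcal F$, and a $T$-tuple of classifiers $\pm h_{j,t}$ with available indices $t\le T$. Given the owners, the examples are independent and identically distributed.

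An example with bits $\zeta$ never exits with probability $2^{-N(\zeta)}$. For such an example and $j\notin O_{r(t)}$, the value $\hat v_{j,r(t)}$ equals $Y_j$ after round $r(t)$, which is an odd function of $\zeta$. The prediction $h_{j,t}(\mathbf x)$ therefore has mean $yY_j(\zeta)/(18b)=Y_j(y\zeta)/(18b)$. The seeds are independent, so the joint law of the predictions depends only on $y\zeta$.

By Lemma 4 and Chernoff's bound, the combined classifier makes at least $n^{9/10}/2$ errors, except with probability $\exp(-n^{9/10}/8)$. We take a union bound over the at most $(2MT)^Te^{\sqrt n}$ choices of tuple and rule.

On $\mathcal E$, each simulated answer differs from one of these classifiers on at most $4DT$ examples. Since $T\le ML/\rho\le n^{1/50}$, these differences affect at most $4DT^2<n^{9/10}/2$ examples in total. The booster therefore fails.

*Step 6: conclusion.* The exceptional events of Steps 1, 4 and 5 have total probability at most $e^{-n^{1/4}}$, while $AK\le n^{1/50}$. By (4), the probability that the instance is weakly learnable and the booster fails is at least

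$$\tfrac12\,4^{-AK}-e^{-n^{1/4}}\ge\tfrac14\,4^{-AK}>e^{-3AK}.$$

Averaging over instances gives a fixed instance with the required property. ∎

**Choosing the parameters.** If $\rho M<1$, then $\Psi\le ML/\rho<L/\rho^2$, and the bound $T_0$ proves the theorem. Otherwise, take a small absolute constant $c$ and set

$$K=\lfloor c\Psi/M\rfloor,\qquad W=\min\{K/4,\ L/2000\},\qquad A=\big\lceil M\max\{36\rho\sqrt\tau,(36\rho\tau)^2\}\big\rceil .$$

We check (1).

- Since $\Psi\ge M\rho^{-2/3}$, taking $\rho_0$ small in terms of $c$ gives $K\ge4$ and $W\ge1$.
- Since $\Psi\le ML/\rho$, we have $K\le L/\rho$ and $\tau=\max\{4,2000K/L\}\le\max\{4,2000c/\rho\}$.
- Since $\rho M\ge1$, we have $A\ge36\sqrt\tau$. Hence $4^A\ge\tau$, and the ceiling in the definition of $A$ costs at most a factor $2$.
- The bound on $\tau$ then gives $A\le M/8$ for small $c$ and $\rho_0$.

Finally, for an absolute constant $C_1$,

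$$AK\le C_1\max\Big\{\rho MK,\ \frac{\rho MK^{3/2}}{\sqrt L},\ \frac{\rho^2MK^3}{L^2}\Big\}\le C_1c\lambda .$$

The last step holds because $MK/c$ is at most each of the first three expressions defining $\Psi$. Choose $c\le1/(3C_1)$. As $\delta\le M^{-M}$, we have $\lambda=\ln(1/\delta)$, and so $e^{-3AK}\ge\delta$.

Proposition 5 now rules out the budget $K\lfloor M/4\rfloor\ge c\Psi/16$. A booster with a smaller budget can be padded with calls that it ignores. Together with the bound $T_0$, this proves Theorem 2. ∎
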